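# Learning from Monotone Contagion (Without Timestamps or a Parametric Model)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a network from seed sets and final infected sets when each vertex follows an arbitrary, unknown, monotone stochastic rule. The network may be directed and have cycles. Suppose that a vertex has at most $d$ parents, that its rule is independent of the other rules, and that any $k$ other vertices are all immune with probability at least $\Delta^k$, for a constant $\Delta$. We learn its rule to accuracy $\epsilon$, and its parents of strength above $2\epsilon$, from $\mathrm{poly}(2^d,1/\epsilon)\log n$ contagions. Seeds may be chosen actively, or passively and independently at rates bounded away from 0 and 1. Exponential dependence on $d$ is needed even with timestamps. The running time is polynomial in $n$, $2^d$ and $1/\epsilon$ for active seeds, and for passive seeds with randomly perturbed rates. For worst-case rates and constant $\epsilon$ it has a term $2^{O(d^2)}$. This exponent is optimal for statistical query algorithms when the other vertices may have many parents and dependent rules.

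## 1. Introduction

Suppose we see who was infected at the start of a contagion and who is infected at the end, and nothing in between. Amin, Heidari and Kearns (2014) asked whether the network can be inferred from such data. They showed that it can when the network is a tree and the contagion is known to be an independent cascade.

Knowing the mechanism is a strong requirement. A disease may pass through one contact, while a new product may need the endorsement of several friends (Centola & Macy, 2007). One person may follow a majority, and another may act only when two particular colleagues agree. A learner who does not know who influences whom is unlikely to know how they do so.

We show that the network and the mechanism can be learned together. Our setting includes the *general threshold model* of Kempe et al. (2003), in which every vertex has its own arbitrary monotone response function. We require that the vertex being learned has at most $d$ parents, that its rule is independent of the others, and that other vertices have a constant chance of being immune (Section 2). Passive seeds are independent, with rates bounded away from 0 and 1. For accuracy $\epsilon$ and failure probability $\delta$, write $M=\mathrm{poly}(2^d,1/\epsilon)\log(n/\delta)$. The costs of learning one vertex are as follows.

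| Seeds | Contagions | Time |
|---|---|---|
| Active (Theorem 1) | $M$ | $nM$ |
| Passive, arbitrary rates (Theorem 2) | $M$ | $(n+(2^d/\epsilon)^{O(d)})M$ |
| Passive, randomly perturbed rates (Theorem 3) | $M\,\mathrm{poly}(1/\delta)$ | $nM\,\mathrm{poly}(1/\delta)$ |

Even with timestamps, $2^{\Omega(d)}$ contagions are needed (Theorem 4). So $d=O(\log n)$ is the whole range in which polynomial-time learning is possible, and the first and third rows cover that range. For general threshold models with responses bounded away from 1, these rows also yield a model that reproduces the entire *timed* cascade from every seed set (Corollary 1).

Perturbation cannot simply be dropped. For $d=\Theta(\log n)$ we construct instances on which statistical query algorithms have complexity $n^{\Omega(\log n)}$, although timestamps would make them easy (Theorem 5). In these instances the other vertices have many parents and dependent rules.

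Finally, if every parent still has a noticeable effect when all other vertices are seeded, we recover the parents under arbitrary dependence between rules (Theorem 6).

The main difficulty comes from cycles: a parent that ends up infected may have been infected by its child. We therefore compare contagions in which the child $v$ is unseeded with contagions in which it is seeded. The comparison traps an observable ratio between two values of $v$'s rule. Maximizing this ratio lets us evaluate the rule on any set that omits few vertices. We then prove that the heavy Fourier coefficients of observable functions tell us which vertices to omit.

### 1.1. Related Work

Most guarantees for network inference use infection times and a parametric model (Netrapalli & Sanghavi, 2012; Abrahao et al., 2013; Pouget-Abadie & Horel, 2015; Kagan et al., 2024).

Without times, the closest work is Amin et al. (2014), from which we take the two seeding models and the notion of lift. Their results for trees need no degree bound, but the passive one depends on a minimum lift, which can be exponentially small in the degree. Hoffmann & Caramanis (2019) recover bounded-degree graphs from infection statuses in single-source independent cascades. Narasimhan et al. (2015) and He et al. (2016) bound the sample complexity of learning influence functions in specific models. Recent work treats particular threshold rules, in opinion dynamics (Chistikov et al., 2026) and on acyclic graphs (arXiv:2612.26413). We know of no earlier guarantee for arbitrary monotone rules from final sets.

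Other approaches to cyclic systems suppress vertices (Angluin et al., 2010) or use conditional independence tests (Mokhtarian et al., 2023). We do neither. Bresler et al. (2019) use monotone influences to learn ferromagnetic graphical models.

We borrow several tools and prove the versions we need. Removing a vertex to decouple it from an epidemic is classical (see Ball, 1986). Lemma 2 is the noise sensitivity sieve of Bshouty et al. (2005). Lemma 3 adapts the sparse optimization of Gopalan et al. (2008), using steps of Frank & Wolfe (1956). The perturbation model and Lemma 8 come from Kalai & Teng (2008); see also Kalai et al. (2009). The last step of our lower bound follows Blum et al. (1994).

## 2. Models

Let $V$ be a set of $n$ vertices. Each vertex $w$ has a random monotone *rule* $\phi_w:2^{V\setminus\{w\}}\to\{0,1\}$. The rules are drawn afresh for each contagion, independently of the seed set $S$. The contagion evolves by
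$$A_0=S,\qquad A_{t+1}=A_t\cup\{w\notin A_t:\phi_w(A_t)=1\}.$$
The learner sees only $S$ and the final set $A(S)$. This is the least superset of $S$ on which no outside vertex fires, so it is monotone in $S$. A vertex is *immune* if its rule is identically zero. An immune vertex can still be seeded.

The *response* of $w$ is $f_w(B)=\Pr[\phi_w(B)=1]$. We write $B+u$ for $B\cup\{u\}$. The *strength* of $u$ on $w$ is $\max_B(f_w(B+u)-f_w(B))$, and $u$ is a *parent* of $w$ if its strength is positive. By monotonicity, $\phi_w$ almost surely depends only on the parents.

Fix a vertex $v$, with response $f$ and parent set $N$, and let $V'=V\setminus\{v\}$. For known $d\ge1$ and a known constant $\Delta\in(0,1/2]$, we assume:

- **(A1)** $|N|\le d$.
- **(A2)** $\phi_v$ is independent of $(\phi_w)_{w\ne v}$.
- **(A3)** For every $U\subseteq V'$, all vertices of $U$ are immune with probability at least $\Delta^{|U|}$.

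In the general threshold model, $\phi_w(B)=\mathbf 1\{\theta_w\le f_w(B)\}$ for independent uniform $\theta_w\in[0,1]$. There (A2) always holds, and (A3) holds if every $f_w\le1-\Delta$. Section 5 shows that neither assumption can just be removed.

To *learn $v$ to accuracy $\epsilon\in(0,1)$* is to output $T\subseteq N$ and a function $\tilde f$ on $2^T$ with
$$|\tilde f(B\cap T)-f(B)|\le\epsilon\quad\text{for all }B\subseteq V'.$$
Such a $T$ contains every parent of strength above $2\epsilon$. If all parents are that strong, then $T=N$.

In the *active* model the learner chooses the seed sets. In the *passive* model each $u$ is seeded independently at an unknown rate $q_u\in[\Delta,1-\Delta]$. Let $\mathcal P$ be this product distribution on $2^{V'}$; in the active model we take all $q_u=1/2$. The functions
$$\chi_W(S)=\prod_{u\in W}\frac{\mathbf 1\{u\in S\}-q_u}{\sqrt{q_u(1-q_u)}}$$
form an orthonormal basis under $\mathcal P$, and $\sqrt{q_u(1-q_u)}\ge\Delta$. We write $\hat h(W)=\mathbb E[h\chi_W]$ and call $W$ *$\tau$-heavy* for $h$ if $|\hat h(W)|\ge\tau$. Our algorithms never need to know the rates.

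The degrees of our polynomials may depend on $\Delta$. All estimates are empirical means, controlled by Hoeffding's inequality and a union bound. We use fresh data whenever the quantity to be estimated depends on earlier estimates, and we argue on the event that all estimates have their stated accuracy.

## 3. Learning with Active Seeds

**Theorem 1.** *There is a nonadaptive distribution over collections of $M=\mathrm{poly}(2^d,1/\epsilon)\log(n/\delta)$ seed sets with the following property. With probability at least $1-\delta$, the resulting final sets suffice to learn every vertex satisfying (A1)–(A3) to accuracy $\epsilon$, in time $nM$ per vertex.*

The lemmas below hold for any $\mathcal P$ as above, and we reuse them in Section 4.

### 3.1. Comparing Seeded and Unseeded Vertices

For $S,U\subseteq V'$, define
$$a_U(S)=\Pr[v\in A(S\setminus U),\ A(S\setminus U)\cap U=\emptyset],$$
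$$b_U(S)=\Pr[A((S\setminus U)+v)\cap U=\emptyset].$$
Call $m(U)=f(V'\setminus U)$ the *ceiling* of $U$, and let $D_U=m(U)b_U-a_U$.

**Lemma 1.** *For all $S,U\subseteq V'$ we have $b_U(S)\ge\Delta^{|U|}$ and*
$$f(S\setminus U)\,b_U(S)\le a_U(S)\le m(U)\,b_U(S),\tag{1}$$
$$\Delta^{|U\cup N|}\big(m(U)-f(S\setminus U)\big)\le D_U(S)\le m(U)-f(S\setminus U).\tag{2}$$

*Proof.* Put $B=S\setminus U$. Let $X$ be the final set from $B$ when $v$ is made immune. If $\phi_v(X)=0$, then $A(B)=X$. If $\phi_v(X)=1$, then $v\in A(B)$, and hence $A(B)=A(B+v)$.

Let $\mathcal E$ be the event that $A(B+v)$ avoids $U$. Both $X$ and $\mathcal E$ are determined by the rules other than $\phi_v$. By (A2),
$$a_U(S)=\mathbb E[f(X)\mathbf 1_{\mathcal E}],\qquad b_U(S)=\Pr[\mathcal E].$$
On $\mathcal E$ we have $B\subseteq X\subseteq V'\setminus U$. This gives (1) and the upper bound in (2).

If $U$ is immune, then $\mathcal E$ holds. If $N\setminus B$ is also immune, then $f(X)=f(B)$. The two lower bounds follow from (A3). □

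In particular, $a_U/b_U$ never exceeds $m(U)$, and it equals $m(U)$ whenever $N\subseteq S$.

An *example* for a function $h$ is a pair $(S,y)$ with $S\sim\mathcal P$, $|y|\le1$ and $\mathbb E[y\mid S]=h(S)$. To obtain an example for $a_U$, wait for a random seed set that avoids $U+v$, and let $y$ indicate the event defining $a_U$. Then overwrite the coordinates in $U$, which $a_U$ ignores, with those of an independent seed set. For $b_U$, require instead that $v$ is seeded. When $|U|\le2d$, the expected wait is at most $\Delta^{-2d-1}$.

### 3.2. Finding Heavy Sets

A *paired example* for $h$ is generated as follows. Draw $Z\subseteq V'$ uniformly and $S\sim\mathcal P$. Let $S'$ agree with $S$ on $Z$ and be redrawn elsewhere. Attach conditionally independent labels $y,y'\in[-1,1]$ with means $h(S),h(S')$.

**Lemma 2.** *From $\mathrm{poly}(2^d,1/\tau)\log(n/\delta)$ paired examples, and in $n$ times as much time, we can list $\mathrm{poly}(2^d,1/\tau)$ sets of size at most $d$. With probability $1-\delta$, the list contains every such set that is $\tau$-heavy for $h$.*

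*Proof.* We have $\mathbb E[yy'\mid Z]=\sum_{W\subseteq Z}\hat h(W)^2$. Averaging over $Z$ gives
$$s(Y):=\mathbb E\big[yy'(-1)^{|Y\setminus Z|}\big]=\sum_{W\supseteq Y}2^{-|W|}\hat h(W)^2.$$
Thus $\sum_Ys(Y)\le1$. Every subset of a $\tau$-heavy set of size at most $d$ has score $s$ at least $\theta=2^{-d}\tau^2$.

Start from $\emptyset$. For $d$ rounds, extend each retained set by one vertex in all possible ways and estimate the scores within $\theta/4$. Retain the sets whose estimate is at least $\theta/2$. At most $1+4/\theta$ sets are retained, and they include all the heavy ones. □

A *sieve* with threshold $\tau$ takes $U\subseteq V'$ with $|U|\le2d$ and returns a list $\mathcal L(U)$ of at most $J$ sets of size at most $d$. We require only this: **if $U\subseteq N$, then $\mathcal L(U)$ contains every $W\subseteq N$ that is $\tau$-heavy for $a_U$ or $b_U$.** The weakness of this requirement will matter for passive seeds.

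### 3.3. Computing Ceilings

We would like to condition on $N\subseteq S$, but we do not know $N$. The next lemma finds a weighting of seed sets that does almost as well.

**Lemma 3.** *Let $G=a-tb$, where $|t|\le1$ and we have examples for $a,b:2^{V'}\to[0,1]$. Let $\xi\in(0,1)$, and let $\mathcal L$ be a list of $J$ sets of size at most $d$. We can compute a function $g:2^{V'}\to[0,1]$ from $\mathrm{poly}(2^d,1/\xi)\log(nJ/\delta)$ examples, in $n+J$ times as much time. It can be evaluated in time $\mathrm{poly}(2^d,1/\xi)$. If $\mathcal L$ contains every $W\subseteq N$ that is $2^{-d-2}\xi$-heavy for $a$ or $b$, then with probability $1-\delta$,*
$$\mathbb E[gG]\ge\mathbb E[\mathbf 1\{N\subseteq S\}\,G]-7\xi .$$

*Proof.* Write $x_W(S)=\mathbf 1\{W\subseteq S\}$. Let $\mathrm{clip}$ be the projection onto $[0,1]$, and let $r(z)=z-\mathrm{clip}(z)$. We approximately maximize the concave functional
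$$\Psi(P)=\mathbb E\big[PG-r(P)^2/(2\xi)\big],$$
whose gradient at $P$ is $\Gamma=G-r(P)/\xi$. Put $R=(4/\Delta)^d$ and $\gamma=\xi^2/R^2$. Start at $P=0$ and repeat the following step $\lceil\gamma^{-1}\ln(2/\xi)\rceil$ times. Throughout, $|P|\le R$.

Apply Lemma 2 to the known function $r(P)/R$, forming pairs by splicing two independent seed sets. This lists every set of size at most $d$ that is $2^{-d-1}\xi$-heavy for $r(P)/\xi$. Let $\mathcal L'$ consist of all subsets of these sets and of the members of $\mathcal L$. Estimate $\mathbb E[\Gamma x_W]$ within $\xi/(2R)$ for each $W\in\mathcal L'$. Choose the function $Q=\pm Rx_W$ with the largest estimate of $\mathbb E[\Gamma Q]$, and replace $P$ by $(1-\gamma)P+\gamma Q$.

To analyze a step, let $c=\sum_{W\subseteq N,\,W\in\mathcal L'}\hat x_N(W)\chi_W$. Every omitted $W\subseteq N$ has $|\hat\Gamma(W)|\le2^{-d}\xi$, and $|\hat x_N(W)|\le1$. Hence $\mathbb E[\Gamma c]\ge\mathbb E[\Gamma x_N]-\xi$.

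Each $\chi_W$ is a combination of the $x_Y$ with $Y\subseteq W$, with total absolute coefficient at most $(2/\Delta)^d$. So $c$ is a combination of $\{x_Y:Y\in\mathcal L'\}$ with total absolute coefficient at most $R$. It follows that
$$\mathbb E[\Gamma Q]\ge\mathbb E[\Gamma c]-\xi\ge\mathbb E[\Gamma x_N]-2\xi.$$

Let $e=\Psi(x_N)-\Psi(P)$. Concavity gives $\mathbb E[\Gamma(x_N-P)]\ge e$. Since $r$ is 1-Lipschitz, the step increases $\Psi$ by at least
$$\gamma\,\mathbb E[\Gamma(Q-P)]-2\gamma^2R^2/\xi\ge\gamma(e-4\xi).$$
Initially $e\le2$, so at the end $e\le5\xi$.

Output $g=\mathrm{clip}(P)$. Since $|G|\le2$ and $2|r|-r^2/(2\xi)\le2\xi$, we have $\mathbb E[gG]\ge\Psi(P)-2\xi$. Finally, $\Psi(x_N)=\mathbb E[x_NG]$. □

**Lemma 4.** *Let $\eta\in(0,1)$. Given a sieve whose threshold is a small enough inverse polynomial in $2^d/\eta$, we can estimate $m(U)$ within $\eta$ for any $U$ with $|U|\le2d$. This takes $\mathrm{poly}(2^d,1/\eta)$ calls to the sieve and to Lemma 3.*

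*Proof.* Put $\kappa=\eta\Delta^{3d}/4$ and $\xi=\kappa\Delta^{2d}/14$. For every $U_0\subseteq U$ and every multiple $t$ of $\kappa$ in $[-1,1]$, apply Lemma 3 to $a_{U_0}-tb_{U_0}$ with the list $\mathcal L(U_0)$.

For each resulting $g$, estimate $\mathbb E[ga_U]$ and $\mathbb E[gb_U]$ within $\eta\Delta^{4d}/64$. Discard $g$ if the second estimate is below $\Delta^{4d}/8$. Return the largest remaining ratio of the two estimates. Each such ratio is within $\eta/4$ of its true value, which is at most $m(U)$ by (1).

It remains to exhibit one good $g$. Take $U_0=U\cap N$, for which the sieve guarantee applies. Then $m(U_0)=m(U)=:m$. Take $t$ with $\kappa\le m-t\le2\kappa$, so that
$$G=(m-t)b_{U_0}-D_{U_0}\le2\kappa-D_{U_0}.$$
When $N\subseteq S$, Lemma 1 gives $D_{U_0}=0$ and $G\ge\kappa\Delta^d$. Lemma 3 therefore gives $\mathbb E[gG]\ge\kappa\Delta^{2d}/2$. Consequently
$$\mathbb E g\ge\Delta^{2d}/4,\qquad\mathbb E[gD_{U_0}]\le2\kappa\,\mathbb E g.$$

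Since $f(S\setminus U)=f(S\setminus U_0)$, the two sides of (2) give $D_U\le\Delta^{-d}D_{U_0}$. Also $b_U\ge\Delta^{2d}$. Thus $\mathbb E[gb_U]\ge\Delta^{4d}/4$, so $g$ is not discarded, and
$$\frac{\mathbb E[ga_U]}{\mathbb E[gb_U]}=m-\frac{\mathbb E[gD_U]}{\mathbb E[gb_U]}\ge m-2\kappa\Delta^{-3d}=m-\eta/2.\qquad\square$$

### 3.4. Algorithm and Analysis

If $m(U+u)<m(U)$, then $u$ is a parent. But the ceiling may stay flat until many parents are omitted together, and we cannot try all sets. The next lemma shows that heavy sets are enough. Put $\beta=(\Delta/2)^{2d}\epsilon/2$.

**Lemma 5.** *Let $U\subseteq T\subseteq N$, and suppose $m(U)-m(U\cup(N\setminus T))\ge\epsilon/2$. Then some $W\subseteq N$ is $\beta/2$-heavy for $a_U$ or $b_U$ and satisfies $m(U)-m(U\cup(W\setminus T))\ge\beta$.*

*Proof.* For $Z\subseteq N\setminus T$, put
$$\psi(Z)=m(U)-m(U\cup Z),\qquad h(Z)=\mathbb E[D_U(S)\mid N\setminus S=Z].$$
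The function $\psi$ is nondecreasing, and (2) gives $\Delta^d\psi\le h\le\psi$.

Define $\mu(Y)=\sum_{Z\subseteq Y}(-1)^{|Y\setminus Z|}h(Z)$. By Möbius inversion, $h(N\setminus T)=\sum_{Y\subseteq N\setminus T}\mu(Y)$. So some such $Y$ has $|\mu(Y)|\ge(\Delta/2)^d\epsilon/2$. We draw two conclusions.

First, $|\mu(Y)|\le2^d\psi(Y)$, and hence $\psi(Y)\ge\beta$.

Second, $h(Z)=\sum_{W\subseteq N}\hat D_U(W)\chi_W(N\setminus Z)$. The alternating sum over $Z\subseteq Y$ annihilates $\chi_W$ unless $W\supseteq Y$. In that case its absolute value is at most $\Delta^{-d}$. Hence some $W$ with $Y\subseteq W\subseteq N$ has
$$|\hat D_U(W)|\ge(\Delta/2)^d|\mu(Y)|\ge\beta.$$
This $W$ is $\beta/2$-heavy for $a_U$ or $b_U$, and $\psi(W\setminus T)\ge\psi(Y)\ge\beta$. □

Let $\tilde m$ denote the estimates of Lemma 4 with $\eta=\beta/(5d)$.

**Algorithm 1.** Learning a vertex with a sieve.

1. Set $T=\emptyset$.
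2. For each $U\subseteq T$ and each $W\in\mathcal L(U)$:
   - Write $W\setminus T=\{u_1,\dots,u_k\}$ and $U_j=U\cup\{u_1,\dots,u_j\}$.
   - If $\tilde m(U_{j-1})-\tilde m(U_j)>2\eta$ for some $j$, add $u_j$ to $T$ and restart step 2.
3. Return $T$ and $\tilde f(B)=\tilde m(T\setminus B)$ for $B\subseteq T$.

**Lemma 6.** *Given a sieve whose threshold is a small enough inverse polynomial in $2^d/\epsilon$, Algorithm 1 learns $v$ to accuracy $\epsilon$. It makes $J\cdot\mathrm{poly}(2^d,1/\epsilon)$ calls to the sieve and to Lemma 3.*

*Proof.* Omitting a non-parent does not change a ceiling, so only parents are added to $T$. There are therefore at most $d$ restarts, and $|U_j|\le2d$ throughout.

Suppose some $U\subseteq T$ satisfies the hypothesis of Lemma 5. The set $W$ from that lemma lies in $\mathcal L(U)$. Along its chain some ceiling drops by at least $\beta/d=5\eta$, so a vertex is added.

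At termination, then, no $U$ satisfies that hypothesis. For any $B\subseteq V'$, taking $U=T\setminus B$ gives
$$m(U)-\epsilon/2\le m(U\cup(N\setminus T))\le f(B)\le m(U).$$
The output error is at most $\epsilon/2+\eta\le\epsilon$. □

*Proof of Theorem 1.* Query independent pairs of seed sets on $V$, generated as in Section 3.2 with rates $1/2$. To obtain a paired example for $a_U$, keep a pair if both members avoid $U+v$, then redraw its coordinates in $U$. For $b_U$, require instead that both members avoid $U$ and contain $v$. A pair is kept with probability at least $4^{-2d-1}$. Since coordinates are independent, those outside $U+v$ have the correct law.

Lemma 2 now provides a sieve with $J=\mathrm{poly}(2^d,1/\epsilon)$, and Lemma 6 applies. The queries do not depend on $v$, so a union bound lets all vertices share them. □

## 4. Learning with Passive Seeds

A passive learner does not get paired examples. We first replace them with lifts, and then with a small perturbation of the rates.

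### 4.1. Characterizing Lifts

For $S\subseteq V'$, let $F(S)=\Pr[v\in A(S)]$. The *lift* of $u$ is
$$L(u)=\mathbb E[F\mid u\in S]-\mathbb E[F\mid u\notin S].$$
This is the lift of Amin et al. (2014), up to normalization and conditioning on $v$ being unseeded.

**Lemma 7.** *We have $\sum_uL(u)^2\le\Delta^{-2}$. A parent of strength $\alpha$ has lift at least $\Delta^{2d}\alpha$.*

*Proof.* The first claim is Parseval's inequality, since $\hat F(\{u\})=\sqrt{q_u(1-q_u)}\,L(u)$.

For the second, let $X(S)$ be the final set with $v$ made immune. As in Lemma 1,
$$L(u)=\mathbb E[f(X(S+u))-f(X(S\setminus\{u\}))],$$
and the integrand is nonnegative. Let $B\subseteq N\setminus\{u\}$ attain the strength of $u$. With probability at least $\Delta^{2d}$, the seeds in $N\setminus\{u\}$ are exactly $B$, and $N\setminus B$ is immune. The integrand then equals $\alpha$. □

### 4.2. Arbitrary Seed Rates

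Put $\eta=\epsilon/(8d^2)$ and $\lambda=\Delta^{2d}\eta$.

**Algorithm 2.** Learning a vertex from lifts.

1. Estimate all lifts within $\lambda/4$. Let $\mathcal C$ be the set of vertices whose estimate is at least $\lambda/2$.
2. For disjoint $B,U\subseteq\mathcal C$ of size at most $d$, estimate within $\eta$ the ratio $\mathbb E[a_U\mid B\subseteq S]\,/\,\mathbb E[b_U\mid B\subseteq S]$.
3. Let $\tilde f(B)$ be the minimum of these estimates over $U$.
4. Let $T$ contain each $u$ for which $\tilde f(B+u)-\tilde f(B)>(d+2)\eta$ for some $B$.
5. Return $T$ and the restriction of $\tilde f$ to $2^T$.

**Theorem 2.** *Assume (A1)–(A3) and passive seeds with any rates in $[\Delta,1-\Delta]$. With probability at least $1-\delta$, Algorithm 2 learns $v$ to accuracy $\epsilon$. It uses $M=\mathrm{poly}(2^d,1/\epsilon)\log(n/\delta)$ contagions and time $(n+(2^d/\epsilon)^{O(d)})M$.*

*Proof.* By Lemma 7, $|\mathcal C|\le16/(\lambda\Delta)^2$, and $\mathcal C$ contains every parent of strength at least $\eta$. Each expectation in step 2 is a frequency conditional on a seed event of probability at least $\Delta^{2d+1}$. Each denominator is at least $\Delta^d$. This gives the resource bounds.

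By (1), the true ratio in step 2 lies in $[f(B),m(U)]$. For $U=(N\cap\mathcal C)\setminus B$ we have $m(U)\le f(B)+d\eta$. Hence
$$f(B)-\eta\le\tilde f(B)\le f(B)+(d+1)\eta.$$
It follows that $T\subseteq N$.

Now take any $B\subseteq N$. Delete its elements outside $\mathcal C$, and then its remaining elements outside $T$, one at a time. Each deletion lowers $f$ by at most $2(d+2)\eta$. So
$$|\tilde f(B\cap T)-f(B)|\le\big(2d(d+2)+d+1\big)\eta\le\epsilon.\qquad\square$$

### 4.3. Perturbed Seed Rates

Fix a known constant $\sigma>0$. An adversary chooses the contagion model and, for each $u$, an interval of length $\sigma$ inside $[\Delta,1-\Delta]$. Each $q_u$ is then drawn once, independently and uniformly from its interval. We call such rates *$\sigma$-perturbed*. Degrees of polynomials may now depend on $\sigma$ as well.

For $h:2^{V'}\to[0,1]$, let
$$\partial_Yh=\sum_{B\subseteq Y}(-1)^{|Y\setminus B|}\,\mathbb E[h\mid S\cap Y=B].$$
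This is the mixed derivative of the multilinear polynomial $q\mapsto\mathbb E h$, and it can be estimated from ordinary examples. For $|Y|\le d$ it satisfies $\Delta^d|\partial_Yh|\le|\hat h(Y)|\le|\partial_Yh|$.

**Lemma 8.** *For fixed $h$ and $Y\subseteq W$ with $|W|\le d$, and for any $s>0$,*
$$\Pr_q\big[\,|\partial_Yh|<s|\partial_Wh|\,\big]\le s^{1/2}(8/\sigma)^{d/2}.$$

*Proof.* If $z$ is uniform on an interval of length $\sigma$, then $\mathbb E|az+b|^{-1/2}\le(8/\sigma)^{1/2}|a|^{-1/2}$. For $u\notin Y$, the quantity $\partial_Yh$ is affine in $q_u$ with slope $\partial_{Y+u}h$.

Fix the rates outside $W\setminus Y$, which fixes $\partial_Wh$. Integrating the remaining rates one at a time gives
$$\mathbb E|\partial_Yh|^{-1/2}\le(8/\sigma)^{d/2}|\partial_Wh|^{-1/2}.$$
Apply Markov's inequality. □

**Theorem 3.** *Assume (A1)–(A3) and passive seeds with $\sigma$-perturbed rates. With probability at least $1-\delta$ over the rates and the data, $v$ can be learned to accuracy $\epsilon$ from $\mathrm{poly}(2^d,1/\epsilon,1/\delta)\log n$ contagions, in $n$ times as much time.*

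*Proof.* By Lemma 6 it suffices to build a sieve with the required threshold $\tau$. The sieve guarantee concerns only $U\subseteq N$ and $W\subseteq N$. So although the algorithm chooses its sets adaptively, we need Lemma 8 only for the fixed family
$$h\in\{a_U,b_U\},\qquad U\subseteq N,\qquad Y\subseteq W\subseteq N.$$
There are at most $2\cdot6^d$ cases. Take $s=(\delta/(4\cdot6^d))^2(\sigma/8)^d$. With probability $1-\delta/2$, every subset $Y$ of every $\tau$-heavy $W$ in this family has $|\partial_Yh|\ge s\tau$.

Grow sets one vertex at a time as in Lemma 2. Estimate $\partial_Yh$ within $s\tau/4$, and retain $Y$ if the estimate has absolute value at least $s\tau/2$. This finds all the required sets. For every $U$, each retained nonempty set is $\Delta^ds\tau/4$-heavy. Parseval's inequality therefore gives $J=\mathrm{poly}(2^d,1/\epsilon,1/\delta)$. □

**Corollary 1.** *Consider a general threshold model with $O(\log n)$ parents per vertex and all $f_w\le1-\Delta$. From active seeds, or passive seeds with $\sigma$-perturbed rates, we can compute another general threshold model in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. With probability $1-\delta$, for every seed set, the two laws of $(A_0,A_1,\dots)$ are within $\epsilon$ in total variation.*

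*Proof.* Learn every vertex to accuracy $\epsilon'=\epsilon/(n(d+1))$ with failure probability $\delta/n$. Make each estimate monotone by maximizing over subsets, and clip it to $[0,1]$. This preserves its accuracy.

Run both models with the same thresholds. Suppose they first differ at $w$, in step $t+1$. Then $\theta_w$ lies between the true and estimated responses to $A_t$. Moreover, $A_t$ is the state at time $t$ of the true cascade with $w$ made immune. That cascade is independent of $\theta_w$, and it induces at most $d+1$ distinct subsets of $w$'s parents. So this event has probability at most $(d+1)\epsilon'$. Sum over $w$. □

### 4.4. Necessary Dependence on the Degree

**Theorem 4.** *Let $\Delta=1/2$, $\epsilon<1/4$ and $n>4d$. Even with timestamps, learning under (A1)–(A3) with probability $2/3$ requires $\Omega(2^d\log(n/d))$ passive contagions, or $\Omega(2^d/\sqrt d+d\log(n/d))$ active ones.*

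*Proof.* Let all vertices other than $v$ be immune. Given its seed set, a contagion then reveals at most one bit.

Take $f(B)=\frac12\mathbf 1\{N\subseteq B\}$ for a uniformly random $d$-set $N$. With passive seeds, the bit is 1 with probability at most $2^{-d-1}$, so it has entropy $O(d2^{-d})$. The entropy of $N$ is $\Omega(d\log(n/d))$. Fano's inequality gives the passive bound and the second active term.

For the first active term, fix $N$ and let $2f$ be a uniformly random monotone Boolean function on it. There are at least $2^{\binom d{\lfloor d/2\rfloor}}$ such functions. □

Timestamps do remove the term $2^{O(d^2)}$ from Theorem 2. An unseeded $v$ lies in $A_1$ with probability exactly $f(S)$. For this outcome, non-parents have lift zero and a parent of strength $\alpha$ has lift at least $\Delta^d\alpha$. Thresholding these lifts and tabulating $f$ takes time $n\,\mathrm{poly}(2^d,1/\epsilon)\log(n/\delta)$.

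Without timestamps, that term is necessary for *statistical query* algorithms (Kearns, 1998). Such an algorithm submits functions of $(S,A)$ with values in $[-1,1]$ and receives their expectations, up to an adversarial error called the tolerance. Algorithm 2 is of this kind.

**Theorem 5.** *There are constants $c,\Delta>0$ such that the following holds for all large $d$ and $n=\lfloor2^{d/10}\rfloor+1$. There is a family of models, with all seed rates $1/2$, in which $v$ satisfies (A1)–(A3) and has a nonconstant Boolean response. On a uniformly random member, any algorithm making at most $2^{cd^2}$ statistical queries of tolerance $2^{-cd^2}$ names a parent of $v$ with probability $o(1)$.*

Learning such a $v$ to accuracy below $1/2$ requires naming a parent. The proof is in the Appendix. It gives the other vertices many parents and dependent rules, as Theorems 1–3 permit. We do not know whether the lower bound persists when all vertices have few parents and independent rules.

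## 5. A Generalization to Dependent Rules

Some assumption like (A2) is needed. Take three vertices $u,w,v$ and two independent fair coins. The vertex $u$ is immune. If the first coin is heads, $w$ fires on $u$. If the second is heads, $v$ fires on $w$. Now modify the model so that $v$ also fires on $u$ when both coins are heads. This makes $u$ a parent of $v$ but never changes a final set. Both models satisfy (A1) and (A3). If the first coin is always heads, both satisfy (A1) and (A2), so (A3) cannot be dropped either.

The added parent has no effect once $w$ is seeded. If we exclude such parents, we can recover $N$ with neither assumption. We can also allow any outcome bit in place of $v$'s final status.

**Theorem 6.** *Suppose each contagion with $v$ unseeded yields a bit with mean $F(S)$, where $F$ is nondecreasing. Suppose that, for some $N$ with $|N|\le d$ and a known $\alpha\in(0,1)$,*
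$$F(S)=F(V')\ \text{ whenever }N\subseteq S,\qquad F(V')-F(V'\setminus\{u\})\ge\alpha\ \text{ for all }u\in N.$$
*Then $N$ can be recovered exactly in each of the seed models of Theorems 1–3, with the same bounds and with $\alpha$ in place of $\epsilon$.*

*Proof.* Put $\xi=\alpha\Delta^{d+1}/200$. We first need a list that is valid in Lemma 3 for $a=F$ and $b=1$. For active or perturbed seeds, apply the corresponding sieve to $F$. For arbitrary rates, note that each $u\in N$ has lift at least $\Delta^d\alpha$. By Parseval's inequality we can find $\mathrm{poly}(2^d,1/\alpha)$ candidates that include $N$, and we list their subsets of size at most $d$.

Let $m=F(V')$. For each multiple $t$ of $\alpha/8$ in $[-1,1]$, apply Lemma 3 to $F-t$ and estimate $\mathbb E[g(F-t)]$ within $\Delta^d\alpha/32$. The true value is at most 0 if $t\ge m$. It is at least $\Delta^d\alpha/8-7\xi$ if $t\le m-\alpha/8$. So the largest $t^*$ whose estimate reaches $\Delta^d\alpha/16$ lies in $(m-\alpha/4,m)$.

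Apply Lemma 3 once more, with $t=t^*-\alpha/4$. Now $F-t\ge\alpha/4$ when $N\subseteq S$, and $F-t\le-\alpha/2$ otherwise. Therefore
$$\frac\alpha4\,\mathbb E|x_N-g|\le\mathbb E[(x_N-g)(F-t)]\le7\xi.$$
So $\mathbb E[g\mid u\in S]-\mathbb E[g\mid u\notin S]$ is within $28\xi/(\alpha\Delta)<\Delta^d/4$ of the same quantity for $x_N$. The latter is at least $\Delta^d$ for $u\in N$ and is zero otherwise. Estimate the former within $\Delta^d/4$ and threshold at $\Delta^d/2$. □

When $N$ is the parent set, monotonicity and the first displayed condition hold for every joint law of the rules. They continue to hold if $v$ is observed at an unknown time $t\ge1$, or if its status is flipped independently with a fixed probability below $1/2$. Only the degree bound and the gap $\alpha$ are real assumptions.

For example, take an independent cascade with in-degree at most $d$ and transmission probabilities in $[\Delta,1-\Delta]$. With probability at least $\Delta^{2d}$, the edge from $u$ to $v$ is open while all other edges into $u$ and $v$ are closed. So $\alpha\ge\Delta^{2d}$, and Theorem 6 recovers the whole graph, whatever its cycles. The same holds for any mixture of such cascades whose union has in-degree at most $d$, provided each edge is present with constant probability.

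## Appendix: Proof of Theorem 5

Let $K=|V'|=\lfloor2^{d/10}\rfloor$. We build one model for each $d$-set $N\subseteq V'$, with the parents of $v$ contained in $N$. A random codeword hides $N$ from low-order statistics, up to a small error. We cancel that error exactly by adjusting the chance of a global outbreak.

**The response of $v$.** Choose a small constant $c_0>0$ and put $\ell=\lfloor c_0d\rfloor$. By a union bound, some $\lfloor d/20\rfloor\times d$ matrix over $\mathbb F_2$ has every $\ell$ columns linearly independent. Its row space $\mathcal K$ has at most $2^{d/20}$ words. A uniform word from any shift of $\mathcal K$ is uniform on every $\ell$ coordinates.

Take two independent uniform shifts $\mathcal K_0,\mathcal K_1$, viewed as families of subsets of $N$. Let $f(B)=1$ if $B$ contains a member of $\mathcal K_1$, and $f(B)=0$ otherwise. For $I$ uniform in $\mathcal K_0$ and $S$ uniform, averaging over the shifts gives
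$$\Pr[f(I\cup S)=1]\le2^{d/20}(7/8)^d\le2^{-d/8}.$$
Fix shifts that satisfy this bound. Then $f$ is nonconstant. Set $\phi_v=f$, so (A1) and (A2) hold.

**Spontaneous infections.** Draw a fair bit $j$ and a set $I\subseteq V'$. Outside $N$, the set $I$ is uniform. Independently, draw $I\cap N$ as follows.

- If $j=1$, it is uniform in $\mathcal K_1$.
- If $j=0$, it is a uniform subset of $N$ with probability $2^{-d/8}$, and otherwise uniform in $\mathcal K_0$.

Let $X=I\cup(S\cap V')$, and let $\mathcal E$ be the event $f(X)=1$. It is certain given $j=1$. Given $j=0$, its probability is at most $\zeta=2^{1-d/8}$.

Write $\omega_u=(\mathbf 1\{u\in I\},\mathbf 1\{u\in X\})$. Let $\pi$ be the product law in which each $\omega_u$ equals $00$, $01$, $11$ with probabilities $\frac14,\frac14,\frac12$. Given $j$, the coordinates outside $N$ are independent with law $\pi$. The law $\mu_j$ of $\omega_N$ agrees with $\pi$ on every $\ell$ coordinates.

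Fix a product orthonormal basis for $\pi$ whose one-coordinate factors include the constant 1. Every factor is bounded by 2. Let $\mathcal B$ be the set of basis functions involving at most $k=\lfloor c_1d\rfloor$ coordinates, all in $N$. Choose the constant $c_1>0$ so that $2k\le\ell$ and $4^k|\mathcal B|\le\Lambda:=2^{d/100}$. Then $\mathcal B$ is orthonormal under both $\mu_0$ and $\mu_1$.

**Cancelling the error.** Put $w(\omega)=3/4-|X|/(2K)$. Fix the coordinates outside $N$, and for $\chi\in\mathcal B$ let $y_\chi=\mathbb E_{\mu_0}[\mathbf 1_{\mathcal E}w\chi]$. Then $|y_\chi|\le2^k\zeta$.

The matrix $H_{\chi\chi'}=\mathbb E_{\mu_0}[\mathbf 1_{\mathcal E}\chi\chi']$ has absolute row sums at most $\zeta\Lambda\le1/2$. So $(\mathrm{Id}-H)z=y$ has a unique solution, and $\|z\|_\infty\le2^{k+1}\zeta$. Define
$$e_0=\mathbf 1_{\mathcal E^c}\sum_{\chi\in\mathcal B}z_\chi\chi,\qquad e_1=\sum_{\chi\in\mathcal B}y_\chi\chi.$$
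These satisfy
$$\mathbb E_{\mu_j}[e_j\chi]=y_\chi\quad(\chi\in\mathcal B),\qquad|e_j|\le2\zeta\Lambda\le\frac1{4K}.\tag{3}$$
Both depend linearly on $w$, and so are affine in $|X\setminus N|$.

Put $w_0=w+e_0$ and $w_1=w-e_1$, viewed as functions of $(I,X)$. Adding a vertex to $X$ lowers $w$ by $1/(2K)$. By (3), each $w_j$ is therefore nonincreasing in $X$, and it takes values in $[1/8,7/8]$.

**The other rules.** Draw an independent uniform $\theta\in[0,1]$. A vertex $u\in V'$ fires on $B$ if $u\in I$ or $\theta>w_j(I,I\cup(B\cap V'))$. These rules are monotone. If $\theta\le w_j(I,X)$, then $A\cap V'=X$. Otherwise $A=V$.

A nonempty set $U\subseteq V'$ is immune whenever $I\cap U=\emptyset$ and $\theta\le1/8$. If $|U\cap N|\le\ell$, this has probability $2^{-|U|-3}$. Otherwise it has probability at least $2^{-|U|-4-d/8}$, and $d<|U|/c_0$. Thus (A3) holds with $\Delta=2^{-5-1/(8c_0)}$.

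**Low-order statistics do not depend on $N$.** Define a label $o$, equal to $\star$ if $\theta>w_j(I,X)$ and to $f(X)$ otherwise. Given $(\omega,o)$, the set $S\cap I$ is a uniform subset of $I$, and $v$ is seeded by a fair coin. So $(S,A)$ can be generated from $(\omega,o)$ without knowing $N$. It suffices to consider queries about $(\omega,o)$.

Let $\rho_j=d\mu_j/d\pi$, which is at most $4^d$. The joint densities of $\omega$ and the three labels, relative to $\pi$, are
$$p_0=\tfrac12\rho_0(w-\mathbf 1_{\mathcal E}w+e_0),\qquad p_1=\tfrac12\rho_1(w-e_1)+\tfrac12\rho_0\mathbf 1_{\mathcal E}w,$$
$$p_\star=\tfrac12(\rho_0+\rho_1)-p_0-p_1.$$
Compare these with the reference densities $\bar p_0=\bar p_1=w/2$ and $\bar p_\star=1-w$, which do not depend on $N$.

For $\chi\in\mathcal B$, the function $w\chi$ is a sum of terms that each involve at most $k+1\le\ell$ coordinates of $N$. So it has the same mean under $\mu_0$, $\mu_1$ and $\pi$. Together with (3), this shows that $p_o-\bar p_o$ is orthogonal to $\mathcal B$ for every setting of the coordinates outside $N$.

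The difference $p_o-\bar p_o$ is also affine in $|X\setminus N|$ and bounded by $4^d$. Its expansion therefore uses only basis functions with at most $d+1$ coordinates, more than $k$ of which lie in $N$.

**The query bound.** Let $N$ be uniformly random. A fixed set of at most $d+1$ vertices meets $N$ in more than $k$ vertices with probability at most $2^{d+1}(d/K)^k$.

Fix a query with values in $[-1,1]$, and let $\mathrm{dev}(N)$ be its true expectation minus its reference expectation. Apply Cauchy–Schwarz and Parseval to each of the three labels. For a small enough constant $c>0$ and all large $d$,
$$\mathbb E_N[\mathrm{dev}(N)^2]\le9\cdot16^d\cdot2^{d+1}(d/K)^k\le2^{-4cd^2}.$$
Hence $|\mathrm{dev}(N)|>2^{-cd^2}$ with probability at most $2^{-2cd^2}$.

Let the oracle return the reference expectation whenever that answer is valid. Fix the algorithm's coins and consider its run on reference answers. The queries and output of this run do not depend on $N$. By a union bound, the actual run differs from it with probability at most $2^{-cd^2}$. Its output lies in $N$ with probability at most $d/K$. The algorithm therefore names a parent with probability at most $d/K+2^{-cd^2}=o(1)$. □
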